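# Fisher and Wilks expansions from one directional derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher and Wilks expansions approximate a maximum likelihood estimator and its likelihood ratio by a linear and a quadratic function of the score. Their finite sample versions for stochastically linear smooth (SLS) models are the main result of Spokoiny (2023). This note gives a short self-contained proof. It rests on one bound for the derivative of the log-likelihood along rays leaving the Newton point, and needs no fixed point theorem, iteration or auxiliary matrix optimization. The argument covers the original hypotheses in full and gives the best upper constants. The printed constant $3/4$ in the Fisher expansion is correct on only part of the stated range; its best uniform replacement is $9/8$. An example also shows that the printed specialization to neural networks needs further hypotheses.

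*AMS 2010 Subject Classification:* Primary 62F10, 62E17. Secondary 90C31.

## 1 Introduction

Replacing a log-likelihood by its quadratic approximation is one of the oldest devices of statistics. When the parameter dimension is large, the error of this replacement has to be made explicit; see Portnoy (1988) for exponential families and Ostrovskii and Bach (2021) for self-concordant losses.

Spokoiny (2023), cited below as [S], treats a concave log-likelihood $L(\upsilon)$ whose random part $\zeta=L-\mathbb EL$ is linear in $\upsilon$. Let $\tilde\upsilon$ and $\upsilon^*$ maximize $L$ and $\mathbb EL$, and put $F=-\nabla^2\mathbb EL(\upsilon^*)$. With effective dimension $\mathsf p$ and effective sample size $N$, the main result of [S] states that, with high probability,

$$
\begin{aligned}
\|F^{1/2}(\tilde\upsilon-\upsilon^*)\|&\lesssim \sqrt{\mathsf p} &&\text{(concentration)},\\
\|F^{1/2}(\tilde\upsilon-\upsilon^*-F^{-1}\nabla\zeta)\|&\lesssim \mathsf p/\sqrt N &&\text{(Fisher)},\\
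\bigl|2L(\tilde\upsilon)-2L(\upsilon^*)-\|F^{-1/2}\nabla\zeta\|^2\bigr|&\lesssim \mathsf p^{3/2}/\sqrt N &&\text{(Wilks)}.
\end{aligned}
\tag{1.1}
$$

The precise statements are Theorems 2.3 and 2.4 of [S]. The risk bounds and the applications in that paper are derived from them.

The two expansions have separate proofs in [S]. The Wilks expansion uses a second-order localization result and two constrained optimization problems for a cubic with a matrix coefficient (Propositions A.4 and A.6, Lemma A.7). The Fisher expansion uses three Taylor estimates, a second localization, and a quadratic inequality for the remainder (Proposition A.8, Lemma A.9).

The closest later work is the October 2026 revision of Spokoiny (2025); see also Spokoiny (2024). Its Theorems 3.4 and 3.5 already contain the constants obtained below, for strongly concave objectives and $\rho\le3/8$. Here $\rho$ is the small parameter defined in Section 2.2, for which [S] allows $\rho<4/9$. Its Theorem 3.4 still passes through a localization theorem and a matrix optimization lemma. For its Theorem 3.5, my comparison concerns the statement only, not the proof. Another route to the Fisher expansion is the contraction principle: Theorem 2.2 of Kuchibhotla (2018) gives it in a weaker norm, with constant $9/4$, for $\rho\le 2/9$.

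### This paper's contributions

**One inequality for the three bounds.** In suitable coordinates, let $a=F^{-1}\nabla\zeta$ be the Newton point, $b=\|a\|$, and $\tau$ a bound on the third derivative. For every unit vector $e$,

$$
\frac{d}{dt}L(a+te)\le q(b+t),\qquad q(s)=b-s+\frac{\tau s^2}{2}.
$$

By concavity, $L$ cannot grow once $b+t$ passes the first root of $q$. This gives existence and concentration of $\tilde\upsilon$. The Fisher expansion is then the equation $\nabla L(\tilde\upsilon)=0$, and the Wilks remainder is bounded by a primitive of $2q$. Taylor's formula is used only around $\upsilon^*$, and nothing beyond elementary calculus and compactness is quoted.

**Full range and exact constants.** The proof works for all $\rho\le1/2$ without strong concavity. It therefore covers the hypotheses of both [S] and the later theorems.

**Two corrections.** The constant $3/4$ in Theorem 2.4 of [S] is valid exactly for $\rho\le(2\sqrt6-4)/3$. For larger $\rho$ it is false, and I prove the theorem with the smallest valid constant. The network application, Theorem 4.4 of [S], is false as printed with any absolute constant. Section 3 gives a conditional version and a counterexample.

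**Origin of the ingredients.** Localizing a convex problem on a sphere around the optimum of its quadratic approximation is the method of Hjort and Pollard (1993), who compare function values. The sign of a radial derivative is a classical test for consistency; cf. Portnoy (1984). A sphere around the Newton point also appears in the proof of Proposition A.8 of [S]. The polynomial $q$ is the majorant of Kantorovich (1948). The simplification here is to estimate the radial derivative directly by $q$ and to read all three bounds from this polynomial.

### Organization of the paper

Section 2 states the expansions, shows their sharpness and derives the risk bounds. Section 3 discusses nonconcave models and networks. Appendix A contains the complete deterministic argument and does not use the results of Sections 2 and 3.

## 2 The MLE in SLS models

Let $L$ be a random function on an open convex set $\Upsilon\subseteq\mathbb R^p$. Suppose that $f=\mathbb EL$ is differentiable, is maximal at $\upsilon^*\in\Upsilon$, and has Hessian $-F$ there. Fix a positive definite matrix $D$ and a number $\varkappa>0$ such that

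$$
D^2\le\varkappa^2F. \tag{2.1}
$$

### 2.1 Conditions

The conditions are those of [S].

**$(\zeta)$** The function $\zeta=L-f$ has a gradient $\nabla\zeta$ that does not depend on $\upsilon$.

**$(\mathcal C)$** The function $f$ is concave on $\Upsilon$.

**$(\nabla\zeta)$** For some $V^2\ge\operatorname{Var}(\nabla\zeta)$, all $\mathtt x>0$, and the matrices $K$ used below,

$$
\mathbb P\bigl(\|K\nabla\zeta\|>\mathsf z(KV^2K^\top,\mathtt x)\bigr)\le3\mathrm e^{-\mathtt x},
\qquad
\mathsf z^2(B,\mathtt x)=\operatorname{tr}B+2\sqrt{\mathtt x\operatorname{tr}B^2}+2\mathtt x\|B\|.
$$

This is the deviation condition of [S] applied to $B=VK^\top KV$. Write $r_B$ and $r_D$ for the thresholds with $K=F^{-1/2}$ and $K=DF^{-1}$. The events

$$
\Omega_B=\{\|F^{-1/2}\nabla\zeta\|\le r_B\},\qquad
\Omega_D=\{\|DF^{-1}\nabla\zeta\|\le r_D\}
$$

each have probability at least $1-3\mathrm e^{-\mathtt x}$.

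Smoothness is imposed on an ellipsoid $\{\upsilon^*+u:\|Du\|\le r\}\subset\Upsilon$ with $r>0$. Define

$$
\delta(u)=f(\upsilon^*+u)-f(\upsilon^*)+\tfrac12\langle Fu,u\rangle .
$$

**$(\mathcal T_3)$** For $\|Du\|\le r$,

$$
|\delta(u)|\le\frac{\tau_3}{6}\|Du\|^3,\qquad |\langle\nabla\delta(u),u\rangle|\le\frac{\tau_3}{2}\|Du\|^3 .
$$

**$(\mathcal T_3^*)$** The function $f$ is three times differentiable, and for $\|Du\|\le r$ and all $y\in\mathbb R^p$,

$$
|\nabla^3f(\upsilon^*+u)(y,y,y)|\le\tau_3\|Dy\|^3 .
$$

### 2.2 Concentration and expansions under third-order smoothness

For $0\le\rho\le1/2$, set

$$
\ell(\rho)=\frac{2}{1+\sqrt{1-2\rho}}\in[1,2].
$$

This is the smallest solution of $\ell=1+\rho\ell^2/2$.

**Theorem 2.1.** *Assume $(\zeta)$, $(\mathcal C)$, $(\nabla\zeta)$ and (2.1). Put $b=\|DF^{-1}\nabla\zeta\|$.*

*(a) Let $(\mathcal T_3^*)$ hold with $\rho=\varkappa^2\tau_3r_D\le1/2$ and $r\ge\ell r_D$, where $\ell=\ell(\rho)$. On $\Omega_D$, the function $L$ has a maximizer $\tilde\upsilon$ satisfying*

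$$
\|D(\tilde\upsilon-\upsilon^*)\|\le\ell b, \tag{2.2}
$$

$$
\|D^{-1}F(\tilde\upsilon-\upsilon^*-F^{-1}\nabla\zeta)\|\le\frac{\ell^2}{2}\,\tau_3b^2, \tag{2.3}
$$

$$
-\frac13\tau_3b^3\le2L(\tilde\upsilon)-2L(\upsilon^*)-\|F^{-1/2}\nabla\zeta\|^2\le\frac{\ell^2(3-\ell)}{6}\,\tau_3b^3. \tag{2.4}
$$

*(b) Let $(\mathcal T_3)$ hold with $\rho=\varkappa^3\tau_3r_B\le1/2$ and $r\ge\ell\varkappa r_B$, where $\ell=\ell(\rho)$. On $\Omega_B$, the function $L$ has a maximizer $\tilde\upsilon$ satisfying (2.4) and*

$$
\varkappa^{-1}\|D(\tilde\upsilon-\upsilon^*)\|\le\|F^{1/2}(\tilde\upsilon-\upsilon^*)\|\le\ell\,\|F^{-1/2}\nabla\zeta\|.
$$

*In either part, if the conditions on $\rho$ and $r$ hold strictly, every maximizer satisfies the bounds.*

*Proof.* Use Proposition A.2 with $A=\nabla\zeta$. The function $\ell(\rho)$ increases on $[0,1/2]$ and $\ell^2(3-\ell)$ increases on $[1,2]$. Hence the constants at the realized score are at most the stated ones. ∎

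Some values of the constants are:

| $\rho$ | $\ell$ | Fisher, $\ell^2/2$ | Wilks, $\ell^2(3-\ell)/6$ |
|---|---|---|---|
| $1/4$ | $<1.18$ | $<0.69$ | $<0.42$ |
| $\rho_0=(2\sqrt6-4)/3\approx0.2997$ | $\sqrt{3/2}$ | $3/4$ | $<0.45$ |
| $3/8$ | $4/3$ | $8/9$ | $40/81$ |
| $4/9$ | $3/2$ | $9/8$ | $9/16$ |

Theorem 2.3 of [S] assumes $\rho<1/4$ and $r\ge4\varkappa r_B/3$, and claims the constants $4/3$ and $1/2$. It follows from part (b). Theorem 2.4 of [S] assumes $\rho<4/9$ and $r\ge3r_D/2$. Part (a) gives it with the printed constant $3/4$ for $\rho\le\rho_0$, and with $9/8$ throughout. Taking $D=F^{1/2}$, $r_D^2\lesssim\mathsf p$ and $\tau_3\lesssim N^{-1/2}$ gives (1.1).

### 2.3 Sharpness of the constants

The extremal function is the scalar cubic, as in Remark 3.1 of Spokoiny (2025). To place it in an SLS model, fix $0<\rho<1/2$ and let

$$
L(\upsilon)=-\frac{\upsilon^2}{2}+\frac{\upsilon^3}{6}+A\upsilon,\qquad\Upsilon=(-1,1).
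$$

Here $A=\rho$ with probability $1/20$, and $A=-\rho/19$ otherwise. Then $\mathbb EA=0$, $\mathbb EA^2=\rho^2/19$, $\upsilon^*=0$ and $F=1$. We may take $D=\varkappa=\tau_3=1$ and any $r<1$.

Condition $(\nabla\zeta)$ holds with $V^2=\rho^2/13$. Indeed, the tail probability is at most $1/20<3\mathrm e^{-4}$ for $\mathtt x\le4$ and vanishes for $\mathtt x>4$. At $\mathtt x=4$ we have $r_D=\rho$, and $\Omega_D$ is the whole sample space.

When $A=\rho$, the maximizer is $\tilde\upsilon=1-\sqrt{1-2\rho}=\ell\rho$. Equality then holds in (2.2), in (2.3), and on the right of (2.4). So the constant $3/4$ fails for every $\rho\in(\rho_0,4/9)$. For instance, $\rho=3/8$ and $r=9/16$ satisfy the hypotheses of Theorem 2.4 of [S], but the remainder $1/8$ exceeds the claimed bound $27/256$.

**Remark 2.1.** The error in [S] is the third inequality of Lemma A.9. For this cubic it reads $|u_1^2-u^2|\le3|u_1-u|^2$, which fails when $u_1$ is close to $u\ne0$.

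### 2.4 Loss and risk of the penalized MLE

Let $\operatorname{pen}$ be a smooth penalty such that $f_G=f-\operatorname{pen}$ is concave and maximal at $\upsilon_G^*\in\Upsilon$. Let $\tilde\upsilon_G$ maximize $L-\operatorname{pen}$. Put

$$
F_G=-\nabla^2f_G(\upsilon_G^*),\quad M=\nabla\operatorname{pen}(\upsilon^*),\quad
b_G=\|DF_G^{-1}M\|,\quad \mathsf p_D=\operatorname{tr}(DF_G^{-1}V^2F_G^{-1}D).
$$

In this subsection, $b$, $r_D$ and $\Omega_D$ are defined with $F_G$ in place of $F$.

**Theorem 2.2.** *Assume $(\zeta)$, $(\nabla\zeta)$, $D^2\le\varkappa^2F_G$, and $(\mathcal T_3^*)$ for $f_G$ at $\upsilon_G^*$. Let $\rho=\varkappa^2\tau_3\max(r_D,b_G)<1/2$ and $r>\ell(\rho)\max(r_D,b_G)$. For a linear map $Q$, define*

$$
\xi=QF_G^{-1}(\nabla\zeta-M),\qquad
\mathcal R_Q=\mathbb E\{\|\xi\|^2\mathbf 1_{\Omega_D}\},\qquad
c_Q=\tfrac12\ell(\rho)^2\tau_3\|QF_G^{-1}D\|.
$$

*Then*

$$
\|Q(\tilde\upsilon_G-\upsilon^*)-\xi\|\le c_Q(b^2+b_G^2)\quad\text{on }\Omega_D, \tag{2.5}
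$$

$$
\mathbb E\{\|Q(\tilde\upsilon_G-\upsilon^*)\|\mathbf 1_{\Omega_D}\}\le\mathcal R_Q^{1/2}+c_Q(\mathsf p_D+b_G^2). \tag{2.6}
$$

*If also $\mathbb E\{b^4\mathbf 1_{\Omega_D}\}\le C_4^2\mathsf p_D^2$ and $\alpha_Q=c_Q(C_4\mathsf p_D+b_G^2)/\mathcal R_Q^{1/2}<1$, then*

$$
(1-\alpha_Q)^2\mathcal R_Q\le\mathbb E\{\|Q(\tilde\upsilon_G-\upsilon^*)\|^2\mathbf 1_{\Omega_D}\}\le(1+\alpha_Q)^2\mathcal R_Q. \tag{2.7}
$$

*Proof.* The concave function $f_G+\langle M,\cdot\rangle$ is stationary, hence maximal, at $\upsilon^*$. Use Proposition A.2(a) for $f_G$ twice, with $A=\nabla\zeta$ and with $A=M$. Subtracting the two expansions and applying $QF_G^{-1}D$ gives (2.5). Since $\mathbb Eb^2\le\mathsf p_D$, the triangle inequalities in $L^1$ and $L^2$ give (2.6) and (2.7). ∎

This is Theorem 2.7 of [S], and for $\operatorname{pen}=0$ its Theorem 2.5, with $3/4$ corrected to $\ell^2/2$.

## 3 Nonconcave models and shallow networks

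### 3.1 Local concavity

Drop $(\mathcal C)$ and keep the other hypotheses of Theorem 2.1(a), with $\rho<4/9$ and $r=3r_D/2$. In the coordinates of Section A.1, bound (A.2) and the mean value theorem give, for $\|u\|\le r$,

$$
-\nabla^2f(u)\ge(1-\tau\|u\|)I\ge I/3 .
$$

So $f$ is concave on the smoothness ellipsoid. Take its interior as $\Upsilon$ and decrease $r$ slightly, which is possible because $\ell<3/2$. Theorem 2.1(a) then applies to the maximizer of $L$ over this ellipsoid.

In the network model of [S, Section 4.4], condition $(\zeta)$ holds by construction. Also $\|D^{-1}\nabla\zeta\|=\|\mathcal S\varepsilon\|$, where $\mathcal S\varepsilon$ is the smoothed noise. *If* $D^2\le F$ and $(\mathcal T_3^*)$ hold, then $\|DF^{-1}D\|\le1$, and (2.3) gives for the localized estimator

$$
\|Q(\tilde\upsilon-\upsilon^*-F^{-1}\nabla\zeta)\|\le\frac{\ell^2}{2}\,\tau_3\|QD^{-1}\|\,\|\mathcal S\varepsilon\|^2. \tag{3.1}
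$$

The risk bounds follow as in Theorem 2.2.

### 3.2 A network with one neuron

Theorem 4.4 of [S] asserts (3.1), with constant $3/4$ and on its own parameter set, without these two hypotheses. They are checked in [S] only at points that satisfy the network equations exactly. Because of the ridge penalties, $\upsilon^*$ need not be such a point, and the assertion can fail.

Take one neuron and one observation $Y=15+\varepsilon$ with input $0$. In the notation of [S], choose $\mathcal S=b_0=\lambda_w=\lambda_\beta=1$, $\lambda_z=3$ and $\lambda_x=8$. The activation $\sigma(t)=\alpha^{-1}\log(1+\mathrm e^{\alpha t})$ has $c=\sigma(0)\to0$ as $\alpha\to\infty$. With weight $w$, hidden value $x$, coefficient $\beta$ and response $z$,

$$
-2L=(Y-z)^2+(z-x\beta)^2+(x-c)^2+w^2+8x^2+\beta^2+3z^2 .
$$

The optimal values of $w$ and $z$ are $0$ and $(Y+x\beta)/5$. It remains to minimize

$$
h_Y(x,\beta)=\tfrac25x^2\beta^2-\tfrac15Yx\beta+\tfrac92x^2+\tfrac12\beta^2-cx .
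$$

For fixed $x$, the minimum is at $\beta=Yx/(5+4x^2)$. For $Y=15$ this leaves the strictly convex function $18x^4/(5+4x^2)-cx$. Hence $\upsilon^*$ is unique, and as $c\to0$ we have $x^*=\theta\downarrow0$ and $\beta^*\sim3\theta$. This point is interior to the parameter set of [S], which here is $\{|\beta|\le1,\ x^2\le2\theta^2\}$. On that set the estimator satisfies $\tilde\beta-\beta^*=O(\theta)$ for bounded $\varepsilon$.

The Hessian of $h_{15}$ at $(x^*,\beta^*)$ is

$$
H=\begin{pmatrix}9+\frac45\beta^{*2}&\frac85\theta\beta^*-3\\[2pt] \frac85\theta\beta^*-3&1+\frac45\theta^2\end{pmatrix},
\qquad \det H\sim\frac{216}{5}\theta^2 .
$$

Eliminating $z$ shows that the $(x,\beta)$ part of $F^{-1}\nabla\zeta$ equals

$$
\frac{\varepsilon}{5}H^{-1}\binom{\beta^*}{\theta}\sim\frac{\varepsilon}{36\,\theta}\binom13 .
$$

Its $w$ part is zero and its $z$ part is $O(|\varepsilon|)$.

Let $\varepsilon=\pm\theta^{3/2}$ with equal probabilities. This satisfies the noise condition of [S], since $|\varepsilon|$ equals its standard deviation. The definitions in [S] give $D^2=\operatorname{diag}(1,1,1+\theta^2/2,1)$, $\tau_3\le12$, and $r_D=O(\theta^{1/2})$ for fixed $\mathtt x$. So all hypotheses of Theorem 4.4 hold for small $\theta$.

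That theorem bounds the $\beta$ coordinate of the Fisher remainder by $9\theta^3$. Its actual size is asymptotic to $\theta^{1/2}/12$ for both values of $\varepsilon$. No absolute constant repairs this.

## Appendix A. Smoothness and linear perturbations

Everything here is deterministic. The objects $f$, $\upsilon^*$, $F$, $D$, $\varkappa$ and $\delta$ are as in Section 2, and (2.1) is assumed.

### A.1 Standard coordinates and the Taylor remainder

Use $\varkappa^{-1}D(\upsilon-\upsilon^*)$ as the new variable. This replaces $F$ by $\varkappa^2D^{-1}FD^{-1}$, $r$ by $r/\varkappa$, and $\tau_3$ by $\tau=\varkappa^3\tau_3$. In these *standard coordinates*,

$$
\upsilon^*=0,\qquad D=I,\qquad\varkappa=1,\qquad F\ge I .
$$

**Lemma A.1.** *In standard coordinates, $(\mathcal T_3^*)$ implies*

$$
|\delta(u)|\le\frac\tau6\|u\|^3,\qquad\|\nabla\delta(u)\|\le\frac\tau2\|u\|^2,\qquad\|u\|\le r. \tag{A.1}
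$$

*Proof.* The function $\delta$ and its first two derivatives vanish at $0$. Apply Taylor's formula to $t\mapsto\delta(tu)$ and $t\mapsto\langle\nabla\delta(tu),y\rangle$. This gives (A.1), provided each symmetric form $T=\nabla^3f(tu)$, $0\le t\le1$, satisfies

$$
|T(x,x,y)|\le\tau\|x\|^2\|y\|. \tag{A.2}
$$

Inequality (A.2) is a case of a theorem of Banach (1938), which [S] quotes. For completeness, here is the classical bisection argument.

Let $m$ be the maximum of $|T(x,x,y)|$ over unit vectors. Among the maximizing pairs, choose one with the largest $c=\langle x,y\rangle$. Then $c\ge0$, since $y$ may be replaced by $-y$. With $z=(x+y)/\|x+y\|$,

$$
4m=|T(x+y,x+y,x)-T(x-y,x-y,x)|\le(2+2c)|T(z,z,x)|+(2-2c)m .
$$

So $(z,x)$ is also a maximizing pair, and $c\ge\langle z,x\rangle=\sqrt{(1+c)/2}$. This forces $c=1$, whence $m=|T(x,x,x)|\le\tau$. ∎

### A.2 The maximizer after a linear perturbation

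**Proposition A.2.** *Let $f$ be concave and $g=f+\langle A,\cdot\rangle+\mathrm{const}$. Put*

$$
b=\|DF^{-1}A\|,\qquad\bar b=\varkappa\|F^{-1/2}A\|,\qquad
\ell=\ell(\varkappa^2\tau_3b),\qquad\bar\ell=\ell(\varkappa^2\tau_3\bar b),
$$

*the last two whenever they are defined.*

*(a) Under $(\mathcal T_3^*)$, $\varkappa^2\tau_3b\le1/2$ and $r\ge\ell b$, the function $g$ has a maximizer $\upsilon^\circ$ with*

$$
\|D(\upsilon^\circ-\upsilon^*)\|\le\ell b,\qquad
\|D^{-1}F(\upsilon^\circ-\upsilon^*-F^{-1}A)\|\le\frac{\ell^2}2\tau_3b^2, \tag{A.3}
$$

$$
-\frac13\tau_3b^3\le2g(\upsilon^\circ)-2g(\upsilon^*)-\|F^{-1/2}A\|^2\le\frac{\ell^2(3-\ell)}6\tau_3b^3. \tag{A.4}
$$

*(b) Under $(\mathcal T_3)$, $\varkappa^2\tau_3\bar b\le1/2$ and $r\ge\bar\ell\,\bar b$, the function $g$ has a maximizer satisfying (A.4) and $\|F^{1/2}(\upsilon^\circ-\upsilon^*)\|\le\bar\ell\,\|F^{-1/2}A\|$.*

*In either part, if both numerical conditions are strict, every maximizer satisfies the bounds.*

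*Proof.* Pass to standard coordinates. Then $A$ becomes $\varkappa D^{-1}A$, both $b$ and $\bar b$ are divided by $\varkappa$, and all hypotheses and claims keep their form. With $a=F^{-1}A$, so that $\|a\|=b$, completing the square gives

$$
G(u):=g(u)-g(0)-\tfrac12\|F^{-1/2}A\|^2=\delta(u)-\tfrac12\|F^{1/2}(u-a)\|^2 .
$$

Let $q(s)=b-s+\tau s^2/2$. Its smallest root is $s_*=\ell b$, and $\tau s_*=1-\sqrt{1-2\tau b}\le1$. We first prove (a).

*Concentration.* For $\|e\|=1$ and $0\le t\le r-b$, (A.1) and $F\ge I$ give

$$
\frac d{dt}G(a+te)=\langle\nabla\delta(a+te),e\rangle-t\langle Fe,e\rangle\le\frac\tau2(b+t)^2-t=q(b+t). \tag{A.5}
$$

The right side vanishes at $t=s_*-b$. By concavity, $G$ does not increase along any ray beyond this value of $t$. So a maximizer $u^\circ$ over the compact ball $\|u-a\|\le s_*-b$ is a maximizer over $\Upsilon$, and $\|u^\circ\|\le s_*$.

Under the strict conditions, (A.5) also applies just beyond $s_*-b$, where its right side is negative. Then no maximizer lies outside the ball.

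*Fisher expansion.* Since $\Upsilon$ is open, $\nabla G(u^\circ)=0$. Hence

$$
\|F(u^\circ-a)\|=\|\nabla\delta(u^\circ)\|\le\tau s_*^2/2,
$$

which completes (A.3).

*Wilks expansion.* Put $\psi(s)=\tau s^3/3-(s-b)^2$, so that $\psi'=2q$. On the interval $\{s\ge0:\tau s\le1\}$ the function $q$ decreases, so $\psi$ is largest at $s_*$. Since $\|F^{1/2}(u-a)\|\ge\bigl|\|u\|-b\bigr|$,

$$
-\frac{\tau b^3}3\le2\delta(a)=2G(a)\le2G(u^\circ)\le\psi(\|u^\circ\|)\le\psi(s_*)=\frac{\tau s_*^2(3b-s_*)}6. \tag{A.6}
$$

The last equality uses $s_*-b=\tau s_*^2/2$. This is (A.4).

*Part (b).* Start the rays at $0$ instead, with $\|F^{1/2}e\|=1$, so that $\|e\|\le1$. For $0\le t\le r$, condition $(\mathcal T_3)$ gives

$$
\frac d{dt}G(te)=\langle A,e\rangle-t+\langle\nabla\delta(te),e\rangle\le\bar b-t+\frac{\tau t^2}2 .
$$

The smallest root on the right is $\bar\ell\,\bar b$. As after (A.5), some maximizer satisfies $\|u^\circ\|\le\|F^{1/2}u^\circ\|\le\bar\ell\,\bar b$, and all do under the strict conditions. Finally, $b\le\bar b\le r$, $\|u^\circ\|\le r$ and $\tau\|u^\circ\|\le1$. So (A.6), which uses only the bound on $|\delta|$, holds unchanged. ∎

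## References

Banach, S. (1938). Über homogene Polynome in $(L^2)$. *Studia Math.* 7, 36–44.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Kantorovich, L. V. (1948). On Newton's method for functional equations. *Dokl. Akad. Nauk SSSR* 59, 1237–1240.

Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Ostrovskii, D. M. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electron. J. Stat.* 15, 326–391.

Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. *Ann. Statist.* 12, 1298–1309.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16, 356–366.

[S] Spokoiny, V. (2023). Estimation and inference for Deep Neuronal Networks. arXiv:2305.08193. Numbering follows the version of February 2025.

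Spokoiny, V. (2024). Estimation in high-dimensional SLS models: finite sample expansions and sharp risk bounds. arXiv:2404.14227, version of December 2026.

Spokoiny, V. (2025). Sharp bounds in perturbed smooth optimization. arXiv:2505.02002, version of October 2026.
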